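# Dimension-free Complexity of High-order Nonconvex Finite-sum Optimization with Analytic Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The lower bounds that certify high-order methods for nonconvex finite sums as optimal rely on functions that vanish on open sets. They say nothing about analytic objectives, where each component is determined by its derivatives at one point. We study sums of $n$ analytic functions with Hessian bound $L$, radius of analyticity $\rho$ and initial gap $\Delta$, when $\delta=\sqrt n\,\epsilon/(L\rho)$ is below a universal constant and $D=\Delta/(\rho\epsilon)\ge1$. For every order $p\ge2$, we give an algorithm that finds an $\epsilon$-stationary point with
$$O\Big(n+\frac{nD}{\operatorname{artanh}(\delta^{1/p})}\Big)$$
calls to a $p$-th order oracle, with a constant independent of $p$ and of the dimension. We then prove two lower bounds for all randomized algorithms with exact oracles. For $3\le p\le c\log(1/\delta)$, no dimension-free bound improves on ours by more than a factor $p^{O(1)}$. These hard instances have exponentially large dimension. For $\log(nD/\delta)\le p\le\exp(\delta^{-1/5})$, our bound is optimal up to a universal constant, already in polynomial dimension. Thus analyticity does not improve the dimension-free rate at any fixed order $p\ge3$, and in the second range it gives a speedup of exactly order $\log(2p/\log(1/\delta))$.

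## 1. Introduction

Consider the nonconvex finite sum
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d.\tag{1.1}$$
The task is to find an $\epsilon$-stationary point, meaning $\|\nabla f(x)\|\le\epsilon$, with few evaluations of the first $p$ derivatives of single components. Three things are known.

- *Upper bounds.* If the $p$-th derivatives are Lipschitz, regularized Taylor steps need $O(n\epsilon^{-(p+1)/p})$ calls (Birgin et al., 2017). Zhou & Gu (2022) lowered the factor $n$ to $n^{1-1/(2p)}$ with no dependence on $d$.
- *Lower bounds.* Wu et al. (2026a) proved this rate optimal for each fixed $p\ge2$, and left growing $p$ open. Like Carmon et al. (2020) and Emmenegger et al. (2022), they hide information behind functions that vanish on open sets.
- *Analytic functions cannot hide information this way.* Common losses, such as the sigmoid and Cauchy losses, are analytic. For analytic components, $n$ calls of infinite order reveal the whole objective.

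This leads to the following question.

*What is the complexity of analytic finite sums, and how does it fall as the oracle order grows?*

We show that it is governed by the length $\rho\operatorname{artanh}(\delta^{1/p})$, with $\rho$ and $\delta$ as in the abstract. Roughly, this is how far $p$ derivatives predict a component gradient to accuracy $\sqrt n\,\epsilon$. Our results assume that $\delta$ is small and $D\ge1$.

- Our algorithm, Conformal Taylor Expansion (C-TE), travels this length with $O(n)$ calls (Theorem 4.2). For large $p$ it goes beyond the radius of convergence of the Taylor series.
- For $3\le p\le c\log(1/\delta)$, its complexity is the best dimension-free one up to a factor $p^{O(1)}$. The same holds for $p=2$ if $n\ge1/\delta$ (Theorem 5.4). For $p=3$, the rate of Zhou & Gu (2022) is the best dimension-free rate even for quartic polynomials (Corollary 5.5).
- For $\log(nD/\delta)\le p\le\exp(\delta^{-1/5})$, it is optimal up to a universal constant (Theorem 5.9).

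Both lower bounds replace flat functions by Gaussian polynomials that mask the hidden directions.

*Table 1.* Oracle complexity for $L=\rho=\Delta=1$, so that $\delta=\sqrt n\epsilon$. Here $R_p=\operatorname{artanh}(\delta^{1/p})$, and additive terms $n$ are omitted.

| Result | Complexity | Order | Components |
|---|---|---|---|
| Birgin et al. (2017) | $O(n\epsilon^{-(p+1)/p})$ | fixed | Lipschitz $\nabla^pf_i$ |
| Zhou & Gu (2022) | $\widetilde O(n^{1-1/(2p)}\epsilon^{-(p+1)/p})$ | fixed | Lipschitz $\nabla^pf_i$ |
| Wu et al. (2026a) | $\Theta(n^{1-1/(2p)}\epsilon^{-(p+1)/p})$ | fixed | Lipschitz $\nabla^pf_i$ |
| **Theorem 4.2** | $O(n/(\epsilon R_p))$ | $p\ge2$ | analytic |
| **Theorem 5.4** | $\Omega(p^{-C}n/(\epsilon R_p))$ | $3\le p\le c\log\frac1\delta$ | analytic |
| **Theorem 5.9** | $\Omega(n/(\epsilon R_p))$ | $\log\frac n{\epsilon\delta}\le p\le e^{\delta^{-1/5}}$ | analytic |

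**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a tensor, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for orthogonal projection onto $V$. The letters $c,C$ denote positive universal constants, which may change between occurrences. They never depend on $p$. For $w>0$ let $\pi_w(x)=x/\sqrt{1+\|x\|^2/w^2}$, and let $\pi_\infty$ be the identity.

## 2. Related Work

**High-order finite-sum optimization.** Our algorithm keeps the design of Zhou & Gu (2022): a deterministic polynomial model, a recursive gradient estimator (Nguyen et al., 2017; Fang et al., 2018), and steps confined to a ball. We use the residual form of the estimator, as do Wu et al. (2026a). The new ingredient is the model. The skeleton of the chain in Section 5.2 is from Wu et al. (2026a), and spreading a weak signal over all components is due to Peng et al. (2026).

**Smoothness beyond the oracle order.** First-order lower bounds under higher-order smoothness were proved for deterministic methods by Carmon et al. (2021) and Zhou (2026), and for randomized methods by Zhang et al. (2026). These results prescribe finitely many derivative bounds. Wu et al. (2026b) treat analytic regularity in stochastic first-order bilevel optimization. We know of no earlier tight bound for analytic finite sums with exact high-order oracles.

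**Techniques.** Analytic continuation by conformal mapping is classical; Trefethen (2020) discusses its loss of accuracy along a strip. Tracking the overlap of adaptive queries with a direction planted in Gaussian noise goes back to Simchowitz et al. (2018), who treated one spiked matrix. We apply this idea to a chain of spiked tensors. Lemma 5.1 is a form of low-rank restricted isometry (Candès & Plan, 2011).

## 3. Preliminaries and Assumptions

**Definition 3.1.** Given $(x,i)$, the incremental high-order oracle (IHO) of order $p$ returns the exact values $f_i(x),\nabla f_i(x),\dots,\nabla^pf_i(x)$.

**Assumption 3.2.** Each $f_i$ is smooth, and $\|\nabla^mf_i(x)\|\le L\,(m-2)!\,\rho^{2-m}$ for all $x$ and all $m\ge2$.

Up to constants, this says that the Hessian has a bounded holomorphic extension to the tube $\|\operatorname{Im}x\|<\rho$. It holds for sigmoid and Cauchy losses of linear predictors with bounded data.

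**Assumption 3.3.** $f(0)-\inf f\le\Delta$.

An algorithm chooses its queries and its output by measurable rules, using earlier answers and a random seed. Let $Q_p$ be the least number of order-$p$ calls that suffices, in every dimension, to output an $\epsilon$-stationary point with probability at least $2/3$ under these assumptions. Throughout,
$$\delta=\frac{\sqrt n\,\epsilon}{L\rho},\qquad D=\frac{\Delta}{\rho\epsilon},\qquad R_p=\operatorname{artanh}(\delta^{1/p}).$$
We assume $D\ge1$ and $\delta\le\delta_0$, where $\delta_0\le1/e$ is a small universal constant. Since $R_p=\frac12\log\coth\frac{\log(1/\delta)}{2p}$,
$$R_p\asymp\begin{cases}\delta^{1/p},&p\le\log(1/\delta),\\ \log\big(2p/\log(1/\delta)\big),&p\ge\log(1/\delta).\end{cases}\tag{3.1}$$

## 4. Warm-up: Going Beyond the Taylor Radius

Let $p\ge2$, $s=R_p/2$, $\tau=\tanh s$ and $R=\rho R_p/\pi$. Write $[\zeta^m]$ for the coefficient of $\zeta^m$, and define weights
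$$c_l=\sum_{m=0}^{p-2}\tau^m\,[\zeta^m]\Big(\frac{\operatorname{artanh}\zeta}{s}\Big)^l,\qquad 0\le l\le p-2.$$
At a reference point $\tilde x$ we use the reweighted Taylor polynomial
$$P_i(\tilde x+h)=\langle\nabla f_i(\tilde x),h\rangle+\sum_{m=2}^p\frac{c_{m-2}}{m!}\langle\nabla^mf_i(\tilde x),h^{\otimes m}\rangle.$$
Let $g_i=f_i-P_i$, and let $P$ and $g$ denote the averages over $i$.

**Lemma 4.1.** *We have $\nabla g_i(\tilde x)=0$, and $\|\nabla^2g_i(x)\|\le\Lambda:=12\sqrt n\,\epsilon/R$ whenever $\|x-\tilde x\|\le R$.*

**Algorithm 1** C-TE

Set $m=600^2n$, $r=R/m$, $S=\lceil12\Delta/(\epsilon R)\rceil$ and $x_0=0$. For $t=0,\dots,Sm-1$:

1. If $m$ divides $t$, set $\tilde x=x_t$, query all components to form $P$, and set $J_t=0$.
2. Otherwise draw $i$ uniformly and set $J_t=J_{t-1}+\nabla g_i(x_t)-\nabla g_i(x_{t-1})$.
3. Let $x_{t+1}$ minimize $P(x)+\langle J_t,x\rangle+\frac\epsilon2\|x-x_t\|$ over $\|x-x_t\|\le r$.

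Return a uniformly random one of $x_1,\dots,x_{Sm}$.

**Theorem 4.2.** *For every $p\ge2$, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $2/3$. Hence $Q_p\le C(n+nD/R_p)$.*

Both statements are proved in Appendix A.

*Remark 4.3.* The algorithm uses batch size one and no function values. For fixed $p$ and $\delta\to0$, the term $nD/R_p$ has order $n^{1-1/(2p)}\Delta(L\rho^{1-p})^{1/p}\epsilon^{-(p+1)/p}$, which is the rate of Zhou & Gu (2022). As in that work, only oracle calls are counted.

## 5. Lower Bounds for Analytic Components

All proofs for this section are in Appendix B.

### 5.1. Low Orders: a Chain of Spiked Tensors

For small $p$ the relevant length is far below $\rho$, and at that scale a component is nearly a polynomial of degree $p+1$. We therefore put all hidden information in terms of degree exactly $p+1$. Auxiliary variables, tied to the main ones by a quadratic map, will prevent spurious stationary points.

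**Lemma 5.1.** *For $d\ge2$ and $\eta\in(0,1)$, there are $d'\in[d,Cd/\eta^2]$ and a bilinear map $\mathcal B:\mathbb R^d\times\mathbb R^d\to\mathbb R^{d'}$ such that, for all unit vectors,*
$$|\langle\mathcal B(a,b),\mathcal B(a',b')\rangle-\langle a,a'\rangle\langle b,b'\rangle|\le\eta.$$
*Moreover, $\Phi(y):=\mathcal B(y,y)$ satisfies $\mathbb E\exp(cd\langle\Phi(u),v\rangle^2)\le2$ for $u$ uniform on the unit sphere and any fixed $\|v\|\le1$.*

Let $k$ be the even number in $\{p,p+1\}$. The construction has parameters $T,w,\eta,d$, and uses
$$A=300,\qquad K=\eta^{-2}w^{\max(p-3,0)},\qquad\sigma=\frac{\eta\sqrt n}{C_0(p+1)\sqrt{d'}},$$
where $C_0$ is the constant in Lemma B.1(a). For $p=3$ we also allow $w=\infty$, with $K=\eta^{-2}$.

The variable has blocks $x_1,\dots,x_T\in\mathbb R^d\times\mathbb R^{d'}$, and we write $v_j=(y_j,Y_j)=\pi_w(x_j)$. Fix a unit vector $u_1\in\mathbb R^d$, draw $u_2,\dots,u_T$ independently and uniformly from the unit sphere, and put $z_j=\langle u_j,y_j\rangle$. Define
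$$(\tilde y_j,\tilde u_j)=\begin{cases}(y_j,u_j),&p\text{ even},\\(Y_j,\Phi(u_j)),&p\text{ odd},\end{cases}\qquad\Pi_j=\frac{\|Y_j\|^k}{2k}+K\|Y_j-\Phi(y_j)\|^2.$$
A *link* is an ordered pair $e=(a,b)$ of blocks with $|a-b|\le1$. With independent standard Gaussian tensors $W_{i,e}$, let
$$S_e=(1+\mathbf 1_{a=b})\,u_a\otimes u_b^{\otimes(p-1)}\otimes\tilde u_b,\qquad H_{i,e}=\langle S_e+\sigma W_{i,e},\ y_a\otimes y_b^{\otimes(p-1)}\otimes\tilde y_b\rangle.$$
The components are
$$F_i(x)=\frac12\|x\|^2+\sum_j\Pi_j-Az_1-A\sum_eH_{i,e}.\tag{5.1}$$
Write $F$ and $H_e$ for averages over $i$. Call the instance *regular* if every $\sigma W_{i,e}$ has norm at most $\eta\sqrt n$ and every $\frac1n\sum_i\sigma W_{i,e}$ has norm at most $\eta$.

**Lemma 5.2.** *There are universal constants $C_1,w_0$ such that the following holds for $p\ge2$, $\eta=p^{-C_1}$ and $w\ge w_0$. A regular instance has $F(0)-\inf F\le p^CT$, and $\|\nabla F(x)\|\le\eta$ implies $z_T\ge1$ and $\|y_T\|\le C$.*

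A single query can carry information about every block. The next lemma shows that useful information still needs $n/p^C$ queries to advance by one block.

**Lemma 5.3.** *Take the parameters of Lemma 5.2, $T\ge T_0$ for a universal $T_0$, and $d\ge Ce^T+nT$. The instance is regular with probability at least $0.99$. For any algorithm making at most $p^{-C}nT$ calls, the probability that the instance is regular and the output satisfies $\|\nabla F\|\le\eta$ is at most $0.1$.*

**Theorem 5.4.** *There is a universal $c_0>0$ with the following property. Let $2\le p\le c_0\log(1/\delta)$, and if $p=2$ assume $n\ge1/\delta$. Then*
$$Q_p\ge p^{-C}(n+nD/R_p).$$

**Corollary 5.5.** *Replace Assumption 3.2 by the requirement that each $f_i$ is a polynomial of degree at most four with $\|\nabla^4f_i\|\le L_3$. For all $\Delta,L_3,\epsilon>0$, in sufficiently high dimension, every randomized algorithm needs $\Omega(n+n^{5/6}\Delta L_3^{1/3}\epsilon^{-4/3})$ calls of order three.*

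By contrast, $n$ calls of order four determine such an objective completely.

### 5.2. High Orders: Masked Analytic Gates

Now let $\log(nD/\delta)\le p\le\exp(\delta^{-1/5})$. For a large universal integer $C_2$, set
$$\ell=\lfloor\tfrac13\log_2(1/\delta)\rfloor,\qquad N=C_2p,\qquad\kappa=\log(40N/\ell).$$
Then $1\le\ell\le N/2$, and $2\le\kappa\le CR_p$ by (3.1). With $t=\tanh(\kappa z)$, define the gate
$$\Psi_0(z)=t\sum_{m=0}^{\ell}\binom Nm(1-t^2)^m\,t^{2(N-m)}.$$

**Lemma 5.6.** *On $\mathbb R$, the function $\Psi_0$ is nondecreasing, $|\Psi_0|\le1$, and $\Psi_0(1/2)\ge1/2$. There is a polynomial $\Psi(z)=\sum_{k\ge N}a_kz^k$ with $|a_k|\le2^{\ell+1}(2\kappa)^k$ such that, on the rectangle $|\operatorname{Re}z|\le2$, $|\operatorname{Im}z|\le1/(2\kappa)$,*
$$|\Psi|\le2^{\ell+1},\qquad|\Psi-\Psi_0|\le10^{-3},\qquad|\Psi'-\Psi_0'|\le10^{-3}.$$

Let $1\le T\le D$, $\theta=(512\kappa^2)^{-2}$, $B=\sqrt{8/\theta}$ and $d=\lceil100nT/\theta\rceil$. The blocks are now $x_j\in\mathbb R^d$. Put $y_j=\pi_1(x_j)$ and $z_j=\langle u_j,y_j\rangle$, where $u_1,\dots,u_T$ are independent uniform unit vectors. From independent standard Gaussian vectors $\omega_{i,j}$, form
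$$\xi_{i,j}=u_j+B\sqrt{n/d}\,\Big(\omega_{i,j}-\frac1n\sum_{i'}\omega_{i',j}\Big).$$
Their average over $i$ is exactly $u_j$. With the convention $\Psi(z_0)=\Psi_0(z_0)=1$, the components are
$$F_i(x)=\frac{\|x\|^2}{20}-\sum_{j=1}^T\Psi(z_{j-1})\big(1+\langle\xi_{i,j},y_j\rangle\big)-\sum_{j=2}^T\sum_{k=N}^{\deg\Psi}\frac{4^{-k}}{\sqrt d}\langle W_{i,j,k},\,y_{j-1}^{\otimes k}\otimes(1,y_j)\rangle.\tag{5.2}$$
The $W_{i,j,k}$ are independent standard Gaussian tensors, and we call their terms *masks*. This instance is *regular* if all $\omega_{i,j}$ and $W_{i,j,k}$ obey the norm bound of Lemma B.1(a).

**Lemma 5.7.** *A regular instance has $F(0)-\inf F\le3T$, and $\|\nabla F(x)\|\le1/20$ implies $z_T>1/2$.*

**Lemma 5.8.** *The instance is regular with probability at least $0.99$. An algorithm making fewer than $\lceil n/2\rceil T$ calls outputs a point with $z_T>1/2$ with probability at most $0.1$.*

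**Theorem 5.9.** *If $\log(nD/\delta)\le p\le\exp(\delta^{-1/5})$, then*
$$Q_p\ge c\,(n+nD/R_p).$$
*The hard instances have dimension $O(nD^4)$.*

*Remark 5.10.* Since $Q_p$ is nonincreasing in $p$, Theorem 5.9 also bounds the orders between the two ranges. Suppose $nD\le\delta^{-10}$, which holds as $\epsilon\to0$ with the other parameters fixed. Then $R_p\asymp1$ for those orders. So $Q_p=\Theta(n+nD/R_p)$ throughout $c_0\log(1/\delta)\le p\le\exp(\delta^{-1/5})$.

*Remark 5.11.* Fix $n,L,\rho,\Delta$ and $0<a<1/5$, and let $p$ depend on $\epsilon$. Theorems 4.2 and 5.9 show that $Q_p=O(\epsilon^{-1+a})$ if and only if $\log p=\Omega(\epsilon^{-a})$. A polynomial improvement on $1/\epsilon$ therefore takes exponentially many derivatives.

## 6. Conclusion

For analytic finite sums with $\delta\le\delta_0$ and $D\ge1$, the dimension-free complexity is $n+nD/\operatorname{artanh}(\delta^{1/p})$. This holds up to a factor $p^{O(1)}$ in the range of Theorem 5.4, and up to a constant in the range of Theorem 5.9. We have not settled $p=1$, the case $p=2$ with $n<1/\delta$, or orders above $\exp(\delta^{-1/5})$. Theorem 5.4 and Corollary 5.5 use exponential dimension, so they do not exclude faster methods whose complexity depends on $\log d$.

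## A. Proof of Results in Section 4

### A.1. Proof of Lemma 4.1

The gradient claim is immediate. Fix $\|h\|\le R$ and a unit vector $v$, and let $\phi(t)=v^\top\nabla^2f_i(\tilde x+th)v$. Then $|\phi^{(l)}|\le L\,l!\,(R/\rho)^l$ on $\mathbb R$. So $\phi$ extends holomorphically to the strip $|\operatorname{Im}t|<\rho/(2R)=\pi/(4s)$, where $|\phi|\le2L$.

The map $\zeta\mapsto\operatorname{artanh}(\zeta)/s$ sends the unit disk onto this strip, and sends $\tau$ to $1$. Hence $\phi(\operatorname{artanh}(\zeta)/s)=\sum_mb_m\zeta^m$ with $|b_m|\le2L$. Composing power series gives
$$\sum_{m\le p-2}b_m\tau^m=\sum_{l\le p-2}c_l\frac{\phi^{(l)}(0)}{l!}=v^\top\nabla^2P_i(\tilde x+h)v.$$
Put $a=1-\tau$. The tail of the series is at most $2L\tau^{p-1}/a$. Since $R=2\rho s/\pi$ and $s\le\tau/a$,
$$R\,\|\nabla^2g_i(\tilde x+h)\|\le\frac4\pi L\rho\,\frac{\tau^p}{a^2}.$$
The identity $\delta^{1/p}=\tanh(2s)=2\tau/(1+\tau^2)$ gives
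$$\tau^p=\delta\Big(\frac{1+\tau^2}2\Big)^p\le\delta e^{-pa/2},\qquad a^2\ge1-\delta^{1/p}\ge1-e^{-1/p}\ge\frac1{2p}.$$
Thus $\tau^p/a^2\le\delta e^{-1/(4a)}/a^2\le64e^{-2}\delta$. The bound above is then at most $12L\rho\delta=12\sqrt n\,\epsilon$. ∎

### A.2. Proof of Theorem 4.2

All iterates of an epoch lie within $mr=R$ of $\tilde x$. Within an epoch, $J_t-\nabla g(x_t)$ is a martingale starting at zero, whose increments have second moment at most $\Lambda^2r^2$. Hence $e_t:=\|J_t-\nabla g(x_t)\|+\Lambda r$ satisfies
$$\mathbb Ee_t\le2\Lambda R/\sqrt m=\epsilon/25.$$
On the segment from $x_t$ to $x_{t+1}$ we have $\|\nabla f-\nabla P-J_t\|\le e_t$. Comparing $x_{t+1}$ with $x_t$ in step 3 therefore gives
$$f(x_{t+1})-f(x_t)\le-\tfrac\epsilon2\|x_{t+1}-x_t\|+e_tr.$$
Sum over $t$. The expected fraction of steps of length exactly $r$ is at most $2\Delta/(\epsilon SR)+2/25\le1/6+2/25$.

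After a shorter step, optimality gives $\|\nabla P(x_{t+1})+J_t\|\le\epsilon/2$, so $\|\nabla f(x_{t+1})\|\le\epsilon/2+e_t$. By Markov's inequality, $\mathbb P(e_t>\epsilon/2)\le2/25$. The failure probability is at most $1/6+4/25<1/3$. The number of calls is at most $S(n+2m)\le C(n+nD/R_p)$. ∎

## B. Proof of Results in Section 5

We need three auxiliary lemmas. In all information arguments we condition on the algorithm's seed.

**Lemma B.1.**

(a) *A standard Gaussian tensor of order $k\ge1$ with mode dimensions at most $d$ has norm at most $C_0k\sqrt d$, except with probability $e^{-5kd}$.*

(b) *For a uniform unit vector $u\in\mathbb R^d$ and a fixed subspace $V$, $\mathbb E\exp(d\|P_Vu\|^2/4)\le2^{\dim V/2}$.*

(c) *The map $\pi_w$ extends holomorphically to $\|\operatorname{Im}x\|\le w/2$, where $\|\pi_w(x)-\pi_w(\operatorname{Re}x)\|\le5\|\operatorname{Im}x\|$.*

(d) *Let $W$ be a standard Gaussian vector and $S$ a fixed vector. Let $\{0\}=\mathcal V_0\subset\mathcal V_1\subset\cdots$ be subspaces, each chosen from earlier answers. Answer $t$ is the projection of $S+W$ onto $\mathcal V_t\ominus\mathcal V_{t-1}$. Suppose a second experiment omits a predictable part of the mean of each answer. The relative entropy of either transcript law with respect to the other is half the expected sum of the squared norms of the omitted parts, the expectation being under the former law.*

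*Proof.* (a) Take a $1/(2k)$-net of size at most $(5k)^d$ in each mode. The norm is at most twice the maximum over the nets. Now use a union bound.

(b) Write a standard Gaussian vector as $\omega=\|\omega\|u$, and apply Jensen's inequality to $\|\omega\|^2$ in $\mathbb E\exp(\|P_V\omega\|^2/4)=2^{\dim V/2}$.

(c) Take $w=1$. On the tube, $\operatorname{Re}(1+x^\top x)\ge(1+\|x\|^2)/2$. So the derivative of $\pi_1$ has norm at most $\sqrt2+2\sqrt2<5$.

(d) Given the past, $W$ is still standard Gaussian on $\mathcal V_{t-1}^\perp$. Apply the chain rule. ∎

At complex arguments $h_l$, a real multilinear form is bounded by its norm times $\prod_l(\|\operatorname{Re}h_l\|+\|\operatorname{Im}h_l\|)$. We use this together with (c).

**Lemma B.2.** *Let $F_i=\frac\mu2\|x\|^2+\sum_j\varphi_{i,j}(x_{j-1},x_j)$ with $\mu\ge0$. Suppose each $\varphi_{i,j}$ is holomorphic and bounded by $M\ge\mu b^2$ on the tube of width $b$. Let $\gamma>0$ satisfy*
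$$6M\delta\le\gamma b\sqrt n,\qquad F(0)-\inf F\le\gamma bD/2.\tag{B.1}$$
*Then $f_i(x)=\frac{2\epsilon\rho}{\gamma b}F_i\big(\frac{bx}{2\rho}\big)$ satisfies Assumptions 3.2 and 3.3. Its $\epsilon$-stationary points correspond to the points with $\|\nabla F\|\le\gamma$.*

*Proof.* For a unit vector $h$ and $m\ge2$, we have $\sum_j\|(h_{j-1},h_j)\|^m\le2$. The norm of a symmetric tensor is attained on the diagonal, so Cauchy's estimate gives
$$\|\nabla^mF_i\|\le3M\,m!\,b^{-m}\le3M(m-2)!\,(2/b)^m.$$
The claims follow by rescaling. ∎

**Lemma B.3.** *$Q_p\ge n/3$, with quadratic hard instances.*

*Proof.* On $\mathbb R$ take $f_i(x)=\frac L2x^2\pm2n\epsilon x\,\mathbf 1_{i=i^*}$, with a uniform sign and a uniform index $i^*$. The gap is $2\epsilon^2/L\le\Delta$, and the two signs have disjoint sets of $\epsilon$-stationary points. So $Q$ calls succeed with probability at most $1/2+Q/(2n)$. ∎

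### B.1. Proof of Lemma 5.1

Let $\mathcal B(a,b)=\mathcal A(a\otimes b)$, where $\mathcal A$ has independent $\mathcal N(0,1/d')$ entries. At fixed unit vectors, Bernstein's inequality bounds the error by $\eta/2$, except with probability $2e^{-cd'\eta^2}$. The error is a 4-linear form, so its norm is at most twice its maximum over $1/8$-nets. With $d'=\lceil Cd/\eta^2\rceil$, the first claim holds with probability above $1/2$.

Next, $\mathbb E_u\Phi(u)=\mathcal A(I/d)$ has expected squared norm $1/d$. So we can fix $\mathcal A$ satisfying both the first claim and $\|\mathbb E_u\Phi(u)\|^2\le2/d$. The function $u\mapsto\langle\Phi(u),v\rangle$ is then 4-Lipschitz on the sphere, and its mean is at most $\sqrt{2/d}$ in absolute value. Concentration on the sphere gives the second claim. ∎

### B.2. Proof of Lemma 5.2

Put $\lambda=100Ak(k+1)$ and require $\eta\le1/(4k\lambda)$. The constants below do not depend on $C_1$, which is chosen last.

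**Step 1: the terms $\Pi_j$ dominate the links.** We claim that
$$\lambda^2\|y_j\|^{p+1}\le2k\Pi_j+8\lambda^8.\tag{B.2}$$
Drop the index and let $\nu=\|y\|^{p+1}$. We may assume $\nu>8\lambda^6$, so that $1\le\|y\|\le w$.

If $\|Y-\Phi(y)\|\ge\|y\|^2/(4k)$, then $\Pi\ge K\|y\|^4/(4k)^2\ge\lambda^2\nu$. Otherwise $\|Y\|\ge(1-\frac1{2k})\|y\|^2$. Since $2k\ge\frac43(p+1)$, this gives
$$2k\Pi\ge\|y\|^{2k}/2\ge\nu^{4/3}/2\ge\lambda^2\nu.$$
This proves (B.2).

For $e=(a,b)$ let $\mu=\max(\|y_a\|,\|y_b\|)$. Regularity gives
$$|H_e|\le5\mu^p\|\tilde y_b\|\le5\big(\lambda\mu^{p+1}+\lambda^{-1}\|Y_b\|^k\big).$$
For odd $p$, the last step follows by comparing $\|Y_b\|$ with $\lambda\mu$. By (B.2),
$$|H_e|\le\frac{20k}\lambda\max(\Pi_a,\Pi_b)+40\lambda^7.\tag{B.3}$$
Each block lies in at most five links, so $A\sum_e|H_e|\le\sum_j\Pi_j+p^CT$. Also $F(0)=0$ and $\frac12\|x\|^2-Az_1\ge-A^2/2$. The gap bound follows.

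**Step 2: approximate stationary points are bounded.** Suppose $\|\nabla F(x)\|\le\eta$. Write $F=\frac12\|x\|^2+G(v)$ and $\beta_j=(1-\|v_j\|^2/w^2)^{-1/2}$. The Jacobian of $v_j\mapsto x_j=\beta_jv_j$ has radial eigenvalue $\beta_j^3$, and its other eigenvalues are $\beta_j$. Hence
$$\|\beta_j^4v_j+\nabla_{v_j}G\|\le\beta_j^3\eta.\tag{B.4}$$
Under $(y_j,Y_j)\mapsto(ty_j,t^2Y_j)$, the two terms of $\Pi_j$ are homogeneous of degrees $2k$ and $4$. Each $H_e$ is homogeneous of degree at most $k+1$. Pairing (B.4) with $(y_j,2Y_j)$ gives
$$\beta_j^4\|v_j\|^2+4\Pi_j\le(A+2)\beta_j^3\|v_j\|+A(k+1)\sum_{e\ni j}|H_e|.$$
If $\|v_j\|\ge A+2$, the first term on the right is at most the first on the left. Otherwise it is at most $C$, provided $w_0\ge2(A+2)$.

Choose $j$ maximizing $\Pi_j$. Then (B.3) gives $4\Pi_j\le\Pi_j+p^C$. Together with (B.2), this shows that every block satisfies
$$\|y_j\|^{p+1}\le p^C,\qquad\|Y_j\|^k\le p^C,\qquad\|Y_j-\Phi(y_j)\|\le p^C\eta.\tag{B.5}$$
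In particular $\|v_j\|\le C$, and $\beta_j\le2$ when $w_0$ is large. Every monomial of degree at most $2k$ in the block norms is at most $p^C$.

**Step 3: each block forces the next.** Let $\Phi'$ be the Jacobian of $\Phi$. In (B.4), add $\Phi'(y_j)^\top$ times the $Y_j$-part to the $y_j$-part. The terms containing $K$ cancel exactly.

By Lemma 5.1,
$$\|\Phi'(y)^\top\Phi(y')-2\langle y,y'\rangle y'\|\le2\eta\|y\|\|y'\|^2.$$
By (B.5), we may replace $Y_b$ by $\Phi(y_b)$, $\|Y_b\|$ by $\|y_b\|^2$, and $\langle\Phi(u_b),Y_b\rangle$ by $z_b^2$, at a total cost of $p^C\eta$. The averaged Gaussian terms also contribute at most $p^C\eta$. We obtain $\|\gamma_jy_j-\alpha_ju_j\|\le p^C\eta$, where
$$\gamma_j=\beta_j^4(1+2\|y_j\|^2)+\|y_j\|^{2k-2},$$
$$\frac{\alpha_j}A=\mathbf 1_{j=1}+2(k+1)z_j^k+\sum_{|b-j|=1}\big(z_b^k+kz_j^{k-1}z_b\big).$$
Choose $C_1$ so that this error is at most $1/k$.

Young's inequality gives $k|z_j|^{k-1}|z_b|\le\frac12z_b^k+kz_j^k$. So $\alpha_j\ge A/2=150$ if $j=1$ or $z_{j-1}\ge1$. In that case $z_j>0$ and $\gamma_j\|y_j\|\ge149$.

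If $\|y_j\|\le1+1/k$, we would have $\gamma_j\|y_j\|\le132+e^2<149$. Thus $\|y_j\|>1+1/k$. Since $\gamma_j\ge1$, the part of $y_j$ orthogonal to $u_j$ has norm at most $1/k$. Hence $z_j\ge1$, and induction gives $z_T\ge1$. ∎

### B.3. Proof of Lemma 5.3

Regularity follows from Lemma B.1(a), applied to each $W_{i,e}$ and each $n^{-1/2}\sum_iW_{i,e}$.

**A stronger oracle.** The form $H_{i,e}$ has $p+1$ slots. In a derivative of order at most $p$, every term leaves some slot undifferentiated. Let $V_l$ be the span of the vectors placed in slot $l$ by the queries to component $i$ so far. The answers to these queries are determined by the projections of the tensors $S_e+\sigma W_{i,e}$ onto
$$\mathcal V_{i,e}=(V_1^\perp\otimes\cdots\otimes V_{p+1}^\perp)^\perp.$$
We reveal these projections. Let $s_1,\dots,s_{p+1}$ be the vector factors of $S_e$. All are unit vectors, except possibly one of norm at most $2$. The inequality $1-\prod_l(1-t_l)\le\sum_lt_l$ for $t_l\in[0,1]$ gives
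$$\|P_{\mathcal V_{i,e}}S_e\|_F^2\le C\sum_l\|P_{V_l}s_l\|^2.\tag{B.6}$$

**The overlap recursion.** Let $m_j(t)$ be the supremum of $\mathbb E\langle u_j,v\rangle^2$ and $\mathbb E\langle\Phi(u_j),v'\rangle^2$ over vectors $v,v'$ of norm at most one that are determined by the first $t$ answers. We always have $m_1(t)\le4$.

For $j\ge2$, compare with the experiment that omits $S_e$ for every link containing $j$. There the transcript is independent of $u_j$. Let $I_j(t)$ be the relative entropy of the true joint law of $(u_2,\dots,u_T)$ and $t$ answers with respect to that experiment. The Donsker–Varadhan inequality, with Lemmas 5.1 and B.1(b), gives
$$cd\,m_j(t)\le I_j(t)+\log2.$$
A query affects only one component. It adds at most one Gram–Schmidt vector to each $V_l$, and that vector is determined by earlier answers. Lemma B.1(d) and (B.6) therefore give
$$I_j(t)\le\frac{Cp}{\sigma^2}\sum_{s<t}\max_{|b-j|\le1}m_b(s).$$
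Since $\sigma^{-2}\le p^Cd/n$, there is $1\le\Gamma\le p^C$ with
$$m_j(t)\le\frac Cd+\frac\Gamma n\sum_{s<t}\max_{|b-j|\le1}m_b(s).$$
As $d\ge Ce^T$, induction on $t$ yields
$$m_j(t)\le4e^{1-j}(1+e\Gamma/n)^t.$$
For $t\le nT/(2e\Gamma)$ this gives $m_T(t)\le4e^{1-T/2}$.

By Lemma 5.2, a successful output on a regular instance has $\langle u_T,y_T/\|y_T\|\rangle^2\ge c$. Markov's inequality bounds the probability of this by $Ce^{-T/2}$, which is at most $0.1$ for large $T_0$. ∎

### B.4. Proof of Theorem 5.4 and Corollary 5.5

Apply Lemma B.2 to (5.1) with $b=w/20$ and $\gamma=\eta$. On a regular instance, Lemma B.1(c) bounds the local terms by $C^p(\sqrt n\,w^{p+1}+Kw^4)$. Since $\eta^{-1}\le C^p$, we may take $M=C^p\sqrt n\,w^{p+1}$, provided $p\ge3$ or $w\le\sqrt n$.

The first condition in (B.1) then holds for $w=c\delta^{-1/p}$ with $c$ small. For $p=2$, the hypothesis $n\ge1/\delta$ gives $w\le\sqrt n$. A small $c_0$ ensures $w\ge w_0$. By Lemma 5.2, the second condition holds for $T=\lfloor p^{-C}wD\rfloor$.

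Suppose $T\ge T_0$. A valid algorithm meets a regular instance and succeeds with probability at least $0.99\cdot\frac23>0.1$. By Lemma 5.3 it makes more than $p^{-C}nT$ calls. Since $w\ge c/R_p$, this and Lemma B.3 prove the theorem. If $T<T_0$, then $D/R_p\le p^C$ and Lemma B.3 alone suffices.

For the corollary take $p=3$ and $w=\infty$. A regular instance then consists of quartic polynomials with $\|\nabla^4F_i\|\le C\sqrt n$. Use $f_i(x)=(\epsilon r/\eta)F_i(x/r)$ with $r=C(\sqrt n\,\epsilon/L_3)^{1/3}$ and $T=\lfloor c\Delta/(\epsilon r)\rfloor$. Lemma 5.3 gives $\Omega(nT)$ when $T\ge T_0$. The quadratics of Lemma B.3, with $L=2\epsilon^2/\Delta$, give $\Omega(n)$ in all cases. ∎

### B.5. Proof of Lemma 5.6

For real $z$, we have $\Psi_0(z)=t\,\mathbb P(\mathrm{Bin}(N,1-t^2)\le\ell)$. This is odd, nondecreasing and bounded by one. At $z=1/2$ we have $1-t^2\le4e^{-\kappa}=\ell/(10N)$. So $t\ge0.9$, and the probability is at least $0.9$ by Markov's inequality.

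For complex $z$,
$$1-|t|^2=\cos(2\kappa\operatorname{Im}z)\,|1-t^2|.$$
On $|\operatorname{Im}z|\le1/(2\kappa)$ the cosine is at least $1/2$. Hence $|t|\le1$ and
$$|\Psi_0(z)|\le2^\ell\big(|t|^2+\tfrac12|1-t^2|\big)^N\le2^\ell.$$
The function $\Psi_0$ vanishes at zero to order at least $2(N-\ell)\ge N$. By Runge's theorem, $\Psi_0(z)/z^N$ is a uniform limit of polynomials on a slightly larger rectangle. Multiplying a close approximation by $z^N$ gives $\Psi$. Cauchy's estimates give the bounds on the derivative and on the coefficients. ∎

### B.6. Proof of Lemma 5.7

On a regular instance, the masks with a given index $j$ have value and gradient at most $C\sum_{k\ge N}k^24^{-k}\le10^{-3}$. The gap bound follows.

Replace $\Psi$ by $\Psi_0$ and delete the masks. This changes each block gradient of $F$ by at most $0.01$. Suppose some $z_j\le1/2$, and take the first such $j$. Drop the index and put $\beta=\sqrt{1+\|x\|^2}$. The modified block gradient is
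$$h=\frac x{10}-\frac\alpha\beta(u-zy).$$
Here $\alpha\ge\Psi_0(z_{j-1})\ge1/2$, because $\Psi_0'\ge0$ and $1+z_{j+1}\ge0$. It suffices to show $\|h\|\ge1/10$. Note that $\langle h,u\rangle=\beta z/10-\alpha(1-z^2)/\beta$.

If $z\ge0$, let $x^\perp$ be the part of $x$ orthogonal to $u$. Then $\|h\|\ge\|x^\perp\|/10$, so we may assume $\|x^\perp\|<1$. The identity $\beta^2(1-z^2)=1+\|x^\perp\|^2$ gives $\beta^2\le8/3$. Hence $\langle h,u\rangle<-1/10$.

If $z<0$, then $\langle h,x\rangle=\|x\|^2/10-\alpha z/\beta^2\ge\|x\|^2/10$, so we may assume $\|x\|<1$. Then $\beta^2\le2$ and $z^2\le1/2$. Again $\langle h,u\rangle<-1/10$. ∎

### B.7. Proof of Lemma 5.8

Regularity fails with probability at most $nT\sum_{k\ge1}e^{-5kd}\le0.01$.

**A stronger oracle.** Apart from $\xi_{i,1}$, component $i$ is determined by the tensors
$$a_k\,u_{j-1}^{\otimes k}\otimes(1,\xi_{i,j})+4^{-k}d^{-1/2}W_{i,j,k},\qquad j\ge2.$$
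We call the first summand a *signal with index $j$*. Let $V$ be the span of the blocks $x_{j-1}$ in the queries to component $i$ so far. Let $\mathcal V$ be the span of the product tensors in which at least $k-p$ of the first $k$ factors lie in $V$.

A query to component $i$ reveals $\xi_{i,1}$ and the projection of each of its tensors onto the corresponding $\mathcal V$. These determine the IHO answer. If $\|P_Vu_{j-1}\|^2\le\theta$, the projected signal has squared Frobenius norm at most
$$a_k^2(1+\|\xi_{i,j}\|^2)\,\mathbb P(\mathrm{Bin}(k,\theta)\ge k-p)\le a_k^2(1+\|\xi_{i,j}\|^2)\,2^k\theta^{k/2},\tag{B.7}$$
since $k\ge N\ge2p$.

**An ideal experiment.** Put $q=\lceil n/2\rceil$. Regard the output as a final query, and pad to $qT$ queries. Divide them into $T$ consecutive phases of length $q$. In phase $j$, the *ideal* experiment omits the signals with index above $j$ from all newly revealed projections.

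Call a query *bad* if, for some $j$ at least its phase number, the span $V$ of the $j$-th blocks of all queries up to and including it has $\|P_Vu_j\|^2>\theta$. If no query is bad, the output has $|z_T|\le\sqrt\theta<1/2$.

**Bad queries are rare in the ideal experiment.** Fix $j$. The first $jq$ query points depend on $u_j$ only through at most $s=q-1<n/2$ of the vectors $\xi_{i,j}$. These vectors are exchangeable given $u_j$, so we may take the ones observed to be $\xi_{1,j},\dots,\xi_{s,j}$. Given $u_j$, they are jointly Gaussian, each with mean $u_j$, and with covariance
$$\frac{B^2n}d\Big(I_s-\frac1n\mathbf 1\mathbf 1^\top\Big)\otimes I_d.$$
Their likelihood ratio with respect to the centered law has second moment $\exp\big(\frac{ds}{B^2(n-s)}\big)\le e^{d\theta/8}$.

Under the centered law, the span $V$ is independent of $u_j$, and $\dim V\le nT$. Lemma B.1(b) and Cauchy–Schwarz give
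$$\mathbb P(\|P_Vu_j\|^2>\theta)\le\big(e^{d\theta/8}e^{-d\theta/4}2^{nT/2}\big)^{1/2}\le e^{-6nT}.$$
So a bad query occurs with probability at most $Te^{-6nT}\le0.01$.

**The two experiments are close.** Stop each one before answering its first bad query. Condition on all $u_j$ and $\xi_{i,j}$, and apply Lemma B.1(d). For each tensor, the omitted means are mutually orthogonal, and their sum obeys (B.7).

We have $\mathbb E\|\xi_{i,j}\|^2\le1+B^2n$ and $128\kappa^2\sqrt\theta=1/4$. The relative entropy of the stopped experiments is therefore at most
$$nT(2+B^2n)\,d\,4^{\ell+1}\sum_{k\ge N}\big(128\kappa^2\sqrt\theta\big)^k\le Cn^3T^2\kappa^84^{\ell-N}.$$
Here $nT\le nD\le e^p$, $\ell\le N/2$ and $\kappa\le\log(40N)$. For $C_2$ large, the bound is at most $10^{-4}$. By Pinsker's inequality, the true experiment has a bad query with probability at most $0.02$. ∎

### B.8. Proof of Theorem 5.9

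Apply Lemma B.2 to (5.2) with $b=1/(10\kappa)$ and $\gamma=1/20$. By Lemma B.1(c), on this tube each $z_j$ lies in the rectangle of Lemma 5.6.

On a regular instance, $\|\xi_{i,j}\|\le C\kappa^2\sqrt n$. On the tube, the masks with a given index are bounded by $C\sum_{k\ge N}k2^{-k}\le1$. So we may take $M=C2^\ell\kappa^2\sqrt n$.

The first condition in (B.1) follows from $C\delta^{2/3}\kappa^3\le1$. This holds for small $\delta_0$, because $\kappa\le C\delta^{-1/5}$. By Lemma 5.7, the second condition holds for $T=\lfloor D/(1200\kappa)\rfloor$.

If $T\ge1$, Lemmas 5.7 and 5.8 give
$$Q_p\ge nT/2\ge c\,nD/R_p,$$
in dimension $Td=O(nT^2\kappa^4)=O(nD^4)$. Lemma B.3 supplies the additive term $n$, and also covers the case $T=0$. ∎
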